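# A Short Proof of the Query Bound for Quantum Search Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bausch, Subramanian and Piddock showed that a quantum decoder with power law advice of exponent $k>0$ reaches the best of $R^n$ parses after $O(R^{nf(R,k)})$ expected iterations, where $f<1/2$. Classical sampling needs $R^n$ draws on average. Their proof imports generalised quantum maximum finding, which in turn imports randomised exponential search.

We prove the theorem from first principles, with the explicit constant 8. If a failed search continues from its collapsed state and doubles its length, its failure probability is a product of cosines that telescopes. A single induction then bounds the cost of all searches together. The argument takes about a page and invokes no earlier result on quantum algorithms.

## 1 Background and Context

A language model that emits one distribution over tokens per time step defines an exponentially large tree of hypotheses. The most probable hypothesis need not be the one with the best final score, but the probabilities can indicate where to look for it. Bausch, Subramanian and Piddock [BSP21] quantified how much a quantum decoder gains from such advice when the tokens obey a power law. Their main result, Theorem 3 of that paper, is the subject of this note.

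Almost all the work behind that theorem lies in one fact: if the best string has advice probability $p$, it can be reached with $O(1/\sqrt p)$ expected queries. The fact is quoted in [BSP21] from van Apeldoorn, Gilyén, Gribling and de Wolf [AGGW20, Lemmas 47 and 48], who extended the uniform case due to Dürr and Høyer [DH96]. Written out, its proof uses the Grover rotation and four further steps:

1. a formula for the success probability averaged over a random number of rotations;
2. a cost analysis of restarts from a slowly growing range, with large marked probabilities treated separately;
3. a formula for the probability that a given string ever becomes the current best;
4. an inequality for the resulting sum over all strings.

The first two steps make up exponential search [BBHT98, BHMT02]. Hamoudi's analysis of quantile estimation [Ham21] keeps steps 1–3 and carries out step 4 by a dyadic decomposition.

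Here we replace steps 1 and 2 by the double-angle formula and a geometric sum (Lemma 3), and steps 3 and 4 by one induction (Lemma 4). The resulting algorithm makes no random choices apart from its measurements. The analysis never needs to know which strings are visited.

Several ingredients have precedents. The rotation picture is from [BBHT98, BHMT02]. Measuring a success flag and continuing without a restart appears in [TGP06], and with weak measurements in [FH26]. Closest to our subroutine is the work of Prabhat, Thakur and Raina [PTR26], who combine a measured flag with a deterministic doubling schedule to find one of $M$ marked items among $N$ with $O(\sqrt{N/M})$ expected queries. The cosine product is the classical one of Viète and Euler.

Ahuja and Kapoor [AK99] analysed maximum finding by conditioning on the first search, for uniform advice and distinct scores; see also the correction in [CFNW23]. Our induction starts from the weighted form of their recurrence. The final average over the advice and the classical baseline are those of Montanaro [Mon11] and [BSP21]. We claim no novelty for the doubling schedule or for the bounds themselves. Our contribution is the short proof.

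## 2 Main Results

Let $\Omega$ be the finite set of strings of length $n$ accepted by the decoder, and let $p_x>0$ be the probability that it produces $x\in\Omega$. As in [BSP21], we are given a sampling subroutine

$$
U_\mu|0\rangle=|\mu\rangle=\sum_{x\in\Omega}\sqrt{p_x}\,|h_x\rangle|x\rangle ,
$$

where the unit vectors $|h_x\rangle$ collect all auxiliary registers. A *query* is one use of $U_\mu$ or its inverse. The hypothesis in [BSP21] that the grammar can be sampled uniformly serves only to construct $U_\mu$, whose cost is accounted for separately there.

> **Highest Score Parse**
>
> **Input:** The subroutine $U_\mu$, and coherent access to a score $F:\Omega\to\mathbb R$ with a unique maximiser $\tau$.
>
> **Promise:** $F$ is drawn from a distribution under which $\Pr(\tau=x)=p_x$ for all $x$.
>
> **Question:** Find $\tau$.

Nothing else is assumed about $F$, and scores below the maximum may tie.

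We follow two conventions of [BSP21]. First, the *cost* of an algorithm is the number of queries, or classical samples, used until its current candidate is $\tau$. A *classical sampling algorithm* draws independent samples from $p$ and chooses its candidate among them.

Second, *power law input* with branching ratio $R$ and exponent $k$ has the meaning fixed in [BSP21, Sec. 4]. The accepted strings are the leaves of an $R$-ary tree of depth $n$, and the leaf $x$ reached by choices of ranks $r_1,\dots,r_n\in\{1,\dots,R\}$ has probability

$$
p_x=\prod_{i=1}^n\frac{r_i^{-k}}{H_R(k)},\qquad H_R(k)=\sum_{r=1}^R r^{-k}. \tag{1}
$$

Appendix A shows that neither convention can simply be dropped.

**Theorem 1** ([BSP21, Theorem 3], with explicit constants). *Let $R\ge2$ and $k>0$. For power law input,* QuantumSearchDecode *(Algorithm 1) answers* Highest Score Parse *at expected cost at most*

$$
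8\,R^{nf(R,k)},\qquad\text{where}\quad f(R,k)=\log\!\left(\frac{H_R(k/2)}{H_R(k)^{1/2}}\right)\Big/\log R .
$$

*The same bound holds for its expected numbers of iterations and of score comparisons. Every classical sampling algorithm has expected cost at least $R^n$.*

The comparison with Grover search follows, as does a version of the decoder that halts.

**Corollary 2.** *We have $f(R,k)<1/2$ and $f(R,k)\le (R-1)2^{-k/2}/\ln R$. For $0<\epsilon<1$, the decoder run with a budget of $8R^{nf(R,k)}/\epsilon$ queries outputs $\tau$ with probability at least $1-\epsilon$.*

## 3 Quantum Search Decoding

Throughout this section $F$ is fixed and the distribution $p$ is arbitrary.

For a threshold $t$, call $x$ *marked* if $F(x)>t$, and let $\Pi_t$ project onto the marked strings. A *comparison* flips an ancilla qubit exactly when the string is marked. One comparison implements either the reflection $I-2\Pi_t$ or the two-outcome measurement $\{\Pi_t,I-\Pi_t\}$. We call this measurement the *test*, and say that it succeeds on outcome $\Pi_t$. The Grover iterate

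$$
G_t=(2|\mu\rangle\langle\mu|-I)(I-2\Pi_t)
$$

uses one comparison and two queries, since its first factor equals $U_\mu(2|0\rangle\langle0|-I)U_\mu^\dagger$.

**Algorithm 1.**

```
function ExponentialSearch(t)
    prepare |μ⟩;  j ← 1
    while the test fails do
        // keep the state left by the failed test
        apply G_t to it j times;  j ← 2j
    measure the string register and return the result

function QuantumSearchDecode
    t ← −∞
    repeat
        candidate ← ExponentialSearch(t)
        t ← F(candidate)
```

The outer loop is that of [DH96] and [BSP21]. Once the candidate is $\tau$, no test can succeed, so the candidate never changes again.

### 3.1 Sampling Above a Threshold

**Lemma 3.** *Suppose the marked strings have total probability $a>0$. Then* ExponentialSearch *returns each marked $x$ with probability $p_x/a$, and makes at most $4/\sqrt a$ queries in expectation.*

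*Proof.* If $a=1$, the first test succeeds. Otherwise write

$$
|\mu\rangle=\cos\theta\,|b\rangle+\sin\theta\,|g\rangle,\qquad \sin^2\theta=a,
$$

where $|g\rangle$ and $|b\rangle$ are the normalised marked and unmarked parts of $|\mu\rangle$. On the real plane they span, $G_t$ is the reflection in $|b\rangle$ followed by the reflection in $|\mu\rangle$, hence the rotation by $2\theta$. A failed test leaves $\pm|b\rangle$. A successful test leaves $\pm|g\rangle$, and measuring this state gives each marked $x$ with probability $p_x/a$.

Number the tests $\ell=0,1,2,\dots$. Test $0$ follows the preparation of $|\mu\rangle$, and test $\ell\ge1$ follows $2^{\ell-1}$ rotations of $\pm|b\rangle$. In both cases $2^\ell$ queries have been spent on this attempt, and the tested state lies, up to sign, at angle $2^\ell\theta$ from $|b\rangle$. By repeated use of $\sin2\varphi=2\sin\varphi\cos\varphi$, test $\ell$ is therefore reached with probability

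$$
\prod_{i=0}^{\ell-1}\cos^2(2^i\theta)=\frac{\sin^2(2^\ell\theta)}{4^\ell\sin^2\theta}\le\frac1{4^\ell a}. \tag{2}
$$

So the search ends almost surely, and its expected number of queries is at most

$$
\sum_{\ell\ge0}2^\ell\min\Big\{1,\frac1{4^\ell a}\Big\}
=\sum_{2^\ell\le 1/\sqrt a}2^\ell+\sum_{2^\ell>1/\sqrt a}\frac1{2^\ell a}
\le\frac2{\sqrt a}+\frac2{\sqrt a}. \qquad\square
$$

### 3.2 Reaching the Maximum

**Lemma 4.** *Start the decoder's loop at a threshold whose marked strings have total probability $a>0$. The expected number of queries until the candidate is $\tau$ is at most*

$$
V(a):=\frac8{\sqrt{p_\tau}}-\frac4{\sqrt a}.
$$

*In particular,* QuantumSearchDecode *has expected cost at most $8/\sqrt{p_\tau}$.*

*Proof.* We use induction on the number $m$ of marked strings. List them by non-increasing score as $x_1=\tau,x_2,\dots,x_m$, and put $s_j=p_{x_1}+\dots+p_{x_j}$. Thus $s_1=p_\tau$ and $s_m=a$.

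If the first search returns $x_1$, we are done. For $j\ge2$, it returns $x_j$ with probability $(s_j-s_{j-1})/a$, by Lemma 3. The loop then starts afresh with a marked set that contains $\tau$ and lies within $\{x_1,\dots,x_{j-1}\}$. Since $V$ is increasing, the induction hypothesis bounds the remaining expected cost by $V(s_{j-1})$.

Adding the cost of the first search, and using monotonicity once more, we bound the total by

$$
\begin{aligned}
\frac4{\sqrt a}+\frac1a\sum_{j=2}^m(s_j-s_{j-1})V(s_{j-1})
&\le\frac4{\sqrt a}+\frac1a\int_{p_\tau}^aV(s)\,\mathrm ds\\
&=\frac4{\sqrt a}+\frac1a\left(\frac{8a}{\sqrt{p_\tau}}-8\sqrt a\right)=V(a).
\end{aligned}
\tag{3}
$$

For $m=1$ the sum is empty, so the same calculation proves the base case. $\square$

This proof uses only the statement of Lemma 3. Any other implementation of ExponentialSearch with the same output distribution and expected cost at most $c/\sqrt a$ gives the bound $2c/\sqrt{p_\tau}$, on multiplying $V$ by $c/4$. The argument therefore also covers the decoder run with the usual randomised search.

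## 4 Power Law Decoder Input

It remains to average over the position of $\tau$.

*Proof of Theorem 1.* Lemma 4 holds for every fixed $F$. By the promise and (1), the expected cost is at most

$$
\sum_{x\in\Omega}p_x\frac8{\sqrt{p_x}}
=8\left(\sum_{r=1}^R\frac{r^{-k/2}}{H_R(k)^{1/2}}\right)^{\!n}
=8R^{nf(R,k)}.
$$

Every Grover iteration and every pass through the outer loop makes at least one query. Attempt $0$ of a search uses one comparison and one query, while attempt $\ell\ge1$ uses $2^{\ell-1}+1\le2^\ell$ comparisons and $2^\ell$ queries. Hence each of these counts is bounded by the number of queries.

A classical sampling algorithm cannot hold $\tau$ before drawing it. Given $F$, the index of the first draw equal to $\tau$ is geometric with mean $1/p_\tau$. The expected cost is thus at least $\sum_x p_x/p_x=|\Omega|=R^n$. $\square$

*Proof of Corollary 2.* The numbers $r^{-k/2}$ are not all equal, so Cauchy–Schwarz gives $H_R(k/2)^2<R\,H_R(k)$. This is the inequality $f<1/2$. Since $H_R(k)\ge1$, we also have

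$$
f(R,k)\ln R\le\ln H_R(k/2)\le H_R(k/2)-1\le(R-1)2^{-k/2}.
$$

Finally, the decoder with a budget fails only if the cost of the unrestricted run exceeds that budget. By Markov's inequality this has probability at most $\epsilon$. $\square$

## 5 Summary and Conclusions

The quantum bound of [BSP21] rests on two calculations. The product (2) controls a single search, and the integral (3) controls the sequence of searches. Neither involves the grammar or the power law. For arbitrary advice $p$, including correlated tokens and uneven branching, the same proof gives expected cost at most $8\sum_x\sqrt{p_x}$, against at least $|\Omega|$ for classical sampling. The power law is needed only to evaluate this sum.

## A The Two Conventions

This appendix is not used in the proof. It explains why the theorem has to be read with the conventions of Section 2.

**Expected cost.** The classical bound would be false if a small error probability were allowed. Let $h<\ln R$ be the Shannon entropy, in nats, of one factor of (1). Under the promise, $-\ln p_\tau$ is a sum of $n$ independent, identically distributed variables of mean $h$. For any $\delta>0$, the law of large numbers gives $p_\tau\ge e^{-n(h+\delta)}$ with probability tending to one. Hence $\lceil e^{n(h+2\delta)}\rceil$ samples contain $\tau$ with probability tending to one, and for small $\delta$ this number is $o(R^n)$.

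**The product law.** The quantum bound would be false if one assumed only a power law over an alphabet of size $S>R$, in place of (1). Let the grammar accept exactly the strings over the two least likely tokens. Then $R=2$, uniform sampling is trivial, and

$$
p_x\le\beta^n\quad\text{for all }x,\qquad \beta=\frac1{1+(1-1/S)^k}.
$$

Let $F$ be the indicator function of $\tau$, so that the decoder recognises $\tau$ and can stop there.

By [Mon11, Proposition 2.4], a quantum algorithm that always finds a unique marked item, distributed according to known probabilities $p_1\ge p_2\ge\cdots$, evaluates the marking function at least $0.206\sum_i p_i\sqrt i-1$ times in expectation. In our example at least half of the probability lies at ranks $i>\beta^{-n}/2$, so this lower bound is at least of order $\beta^{-n/2}$. Now $\beta\to1/2$ as $S\to\infty$, whereas $f(2,k)<1/2$. For a sufficiently large fixed $S$, the cost therefore exceeds $2^{nf(2,k)}$ by a factor exponential in $n$. The general bound $8\sum_x\sqrt{p_x}$ remains valid for such grammars.
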